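# How Far Can Delays Carry Block Coordinate Descent with Locally Chosen Stepsizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubl and Hale gave a stepsize rule for partially asynchronous block coordinate descent that uses only local information and does not involve the size of the network. We ask how far the iterates can move *away* from a minimizer under this rule. For convex problems, the synchronous algorithm never increases the distance to a minimizer. We determine the largest factor by which bounded delays can increase it, when there are $n$ variables and each stepsize is a fraction $\theta$ of its local bound. For convex quadratics the factor is $\exp(\Theta(\theta^2n))$, so it stays bounded exactly when the stepsizes are cut by a factor of order $\sqrt n$. For general smooth convex objectives it is finite but triply exponential, namely $\exp\exp\exp(\Theta(n))$. Both lower bounds hold for strongly convex problems in which each agent owns one variable and computes at every timestep, and no delay exceeds one timestep.

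## I. Introduction

In asynchronous block coordinate descent, each agent updates one block of a decision variable using outdated copies of the other blocks. Classical analyses compensate for delays with one stepsize calibrated to the whole network [2], [3], and the stepsize in [4] is of order $1/(LB\sqrt N)$ for $N$ agents, Lipschitz constant $L$, and delay bound $B$. Ubl and Hale [1] showed that an agent needs only its own Lipschitz constants and the delays on its own links. In particular, their rule has no factor of $\sqrt N$.

Their rule keeps the objective below its initial value, but this says little about the location of the iterates when level sets are long and thin. Location matters when the variables are physical quantities, or when smoothness is only known near a solution. Synchronous gradient descent on a convex problem never moves away from any minimizer. It is natural to ask how much of this property survives under the local rule.

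In this paper we answer that question with upper and lower bounds of matching order. For quadratics, the growth in distance is exponential in the number of variables, and a factor of $\sqrt n$ in the stepsizes is necessary and sufficient to prevent it. For general convex objectives, the growth is triply exponential. The mechanism is that a delayed link acts as extra friction on the agents it joins. Changing the delays therefore changes the metric in which the network descends, and small changes of metric compound.

Related work in [1], [3]–[5] proves convergence of the iterates under error bounds or the Kurdyka–Łojasiewicz inequality, and [6], [7] adapt stepsizes to observed delays. Standard rates for deterministic block methods on convex problems are stated in terms of the radius of the initial level set [8], and computer-aided worst-case bounds for cyclic methods appear in [9]. With randomly sampled blocks, a stochastic quasi-Fejér property is available [10]. We know of no earlier work that determines the growth in distance under deterministic delays. Related geometric work is discussed in Remark 2.

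Section II defines the model. Section III states the results and compares them with existing work. Section IV constructs the worst-case examples, and Section V concludes. The upper bounds are proved in the appendices.

## II. Problem Statement and Preliminaries

We use the model and notation of [1]. The $i$th block of $x\in\mathbb R^n$ is $x^{[i]}$, and $[N]=\{1,\dots,N\}$.

### A. Problem Statement and Assumptions

A network of $N$ agents minimizes $f:\mathbb R^n\to\mathbb R$ over a set $X$.

**Assumption 1.** $X=X_1\times\dots\times X_N$, with each $X_i$ nonempty, closed, and convex. △

**Assumption 2.** $f$ is convex and differentiable, and its set $X^*$ of minimizers over $X$ is nonempty. △

**Assumption 3.** There are constants $L^i_j=L^j_i\ge0$, with $L^i_i>0$, such that $\|\nabla^{[i]}f(x)-\nabla^{[i]}f(y)\|\le\sum_jL^i_j\|x^{[j]}-y^{[j]}\|$ for all $i\in[N]$ and $x,y\in\mathbb R^n$. △

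### B. Algorithm Setup

Agent $i$ computes at the times in a set $T^i$. It holds a local copy $x_i(t)$ whose $j$th block is $x^{[j]}(\tau^j_i(t))$. We set $x(t)=x(0)\in X$ for $t<0$.

*Algorithm 1:* For $t\in T^i$, agent $i$ sets
$$x^{[i]}(t+1)=\Pi_{X_i}\big[x^{[i]}(t)-\gamma_i\nabla^{[i]}f(x_i(t))\big].$$
At other times its block is unchanged. ◇

**Assumption 4.** There are integers $D^j_i,G_i\in[0,B]$, with $D^i_i=0$, such that $0\le t-\tau^j_i(t)\le D^j_i$ for all $t$, and any $G_i+1$ consecutive times include an element of $T^i$. △

The rule of [1], used at a fraction $\theta\in(0,1)$ of its bound, is
$$\gamma_i=\frac{2\theta}{\sum_jL^i_j(1+D^j_i+D^i_j)}.\tag{1}$$
Smaller stepsizes are covered by enlarging $L^i_i$. We measure distances by $\|x\|_\Gamma^2=\sum_i\|x^{[i]}\|^2/\gamma_i$, the norm in which the synchronous iteration is nonexpansive. The *overshoot* of a run relative to $x^*\in X^*\setminus\{x(0)\}$ is
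$$\sup_{t\ge0}\frac{\|x(t)-x^*\|_\Gamma}{\|x(0)-x^*\|_\Gamma}.$$

**Problem 1.** Determine $K_{\rm cvx}(n,\theta,B)$, the supremum of the overshoot over all runs with $n$ variables that satisfy Assumptions 1–4 and (1). Determine also $K_{\rm quad}(n,\theta,B)$, the same supremum for quadratic $f$, $X=\mathbb R^n$, and all $G_i=0$. △

Both quantities equal $1$ when $B=0$. They are nondecreasing in $B$. They are also nondecreasing in $n$, since we may add an uncoupled agent that starts at its minimizer.

## III. Overshoot Results

### A. Analysis of Algorithm 1

In this subsection and the appendices, we replace $x^{[i]}$ by $x^{[i]}/\sqrt{\gamma_i}$. All stepsizes become $1$, the norm $\|\cdot\|_\Gamma$ becomes Euclidean, and $L^i_j$ becomes $\sqrt{\gamma_i\gamma_j}L^i_j$, for which we keep the same symbol. The matrix
$$M_{ij}=L^i_j(1+D^j_i+D^i_j)$$
is then symmetric and similar to a nonnegative matrix with row sums $2\theta$. Hence $M$, and every nonnegative matrix entrywise below it, has norm at most $2\theta$.

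Let $s(t)=x(t+1)-x(t)$. Divide time into windows of length $\omega=2B+1$, and set
$$z_k=x(k\omega),\qquad d_k^2=\sum_{k\omega\le t<(k+1)\omega}\|s(t)\|^2,\qquad d_{-1}=0.$$
The following lemma restates estimates from [1] and [4] in the form we need.

**Lemma 1.** Let Assumptions 1–4 and (1) hold.

(a) For $0\le k\le l$, we have $f(z_l)+(1-\theta)\sum_{j=k}^{l-1}d_j^2\le f(z_k)+\theta d_{k-1}^2$.

(b) For $k\ge1$, there is a $\xi_k$ with $\|\xi_k\|\le3\sqrt\omega\,d_{k-1}$ such that $\xi_k-\nabla f(z_k)$ lies in the normal cone of $X$ at $z_k$.

*Proof:* The projection gives $\langle s^{[i]}(t),\nabla^{[i]}f(x_i(t))\rangle\le-\|s^{[i]}(t)\|^2$. Integrating $\nabla f$ along $s(t)$ then shows that $f(x(t+1))-f(x(t))$ is at most
$$-\|s(t)\|^2+\sum_{i,j}L^i_j\|s^{[i]}(t)\|\Big(\tfrac12\|s^{[j]}(t)\|+\sum_{r=1}^{D^j_i}\|s^{[j]}(t-r)\|\Big).$$
Sum over windows $k,\dots,l-1$, and let $a_i$ be the $\ell^2$ norm of $s^{[i]}$ over windows $k-1,\dots,l-1$. By Cauchy–Schwarz, the double sums total at most $\frac12a^TMa\le\theta\|a\|^2$. This proves (a).

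For (b), let $t_i$ be the last update of agent $i$ before time $k\omega$, and put
$$\xi_k^{[i]}=\nabla^{[i]}f(z_k)-\nabla^{[i]}f(x_i(t_i))-s^{[i]}(t_i).$$
The normal cone condition is the optimality condition of the projection. Every block of $x_i(t_i)$ dates from window $k-1$. If $a_j$ now denotes the sum of $\|s^{[j]}(t)\|$ over that window, then $\|\xi_k^{[i]}\|\le\sum_jL^i_ja_j+a_i$ and $\|a\|\le\sqrt\omega\,d_{k-1}$. ∎

### B. Overshoot for Quadratic and Convex Objectives

**Theorem 1.** There is an absolute constant $C$ such that, for all $n,B\ge1$ and $\theta\in(0,1)$,
$$\frac12\exp\Big(\frac{\theta^2n}{2600}\Big)\le K_{\rm quad}(n,\theta,B)\le2\exp\Big(\frac{CB^2\theta^2n}{(1-\theta)^2}\Big).$$
In particular, for fixed $B$, the sequence $K_{\rm quad}(n,\theta_n,B)$ is bounded if and only if $\theta_n=O(n^{-1/2})$.

*Proof:* See Section IV-B and Appendix I. ∎

**Theorem 2.** There are absolute constants $c_0,C_0>0$, and a constant $A$ depending only on $\theta\in(0,1)$ and $B\ge1$, such that
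$$\exp\exp\exp(c_0n)\le K_{\rm cvx}(n,\theta,B)\le\exp\big(A^{20^n}\big).$$
The upper bound holds for all $n$, and the lower bound for $n\ge C_0/\theta^2$. Thus $\log\log\log K_{\rm cvx}=\Theta(n)$ for fixed $\theta$ and $B$.

*Proof:* See Section IV-C and Appendix II. ∎

Both lower bounds use $N=n$ scalar agents, $X=\mathbb R^n$, $G_i=0$, delays in $\{0,1\}$, and strongly convex $f$. The examples therefore satisfy every assumption of [1], including its error bound and its isolation of stationary points.

### C. Comparison to Existing Works

**Remark 1.** The factor $\sqrt N$ enters [4] through the use of a global Lipschitz constant, and [1] shows that convergence does not need it. Theorem 1 shows that a factor of this order has a different use. For scalar agents on a network of bounded degree, the stepsize of [4] corresponds to $\theta=O(N^{-1/2})$. For fixed $B$, its overshoot on quadratics is therefore bounded independently of $N$. Section IV-B shows that no fixed $\theta$ has this property, even on trees of degree three.

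**Remark 2.** Appendix II uses mean width as a potential, an idea due to Manselli and Pucci [11], who bounded the length of steepest descent curves. Finite length is also known for bounded self-contracted curves in any norm [12], and for bounded $\lambda$-curves with $\lambda<1/n$ [13]. Those results compare length with diameter, whereas here the diameter itself must be bounded. Our argument also bounds the total length of the run.

**Remark 3.** Since $f(x(t))\le f(x(0))$, the overshoot on an unconstrained strongly convex problem is at most the square root of the condition number in the rescaled variables. The worst-case examples are thus necessarily very ill-conditioned. The theorems describe what can be guaranteed without a bound on conditioning.

## IV. Examples

### A. Delays as a Change of Metric

Let $b=\theta/7$. Call a matrix *admissible* if it is diagonal with entries in $[1-b,1+b]$. Let $g:\mathbb R^m\to[0,\infty)$ be convex with Lipschitz gradient and $g(0)=0$. Consider $2m$ scalar agents, all computing at every timestep, with objective
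$$f(u,v)=\tfrac12\|u-v\|^2+\epsilon g(u).\tag{2}$$
Agent $v_i$ reads $u_i$ with delay $\delta_i(t)\in\{0,1\}$, and there are no other delays. With the smallest valid Lipschitz constants, every denominator in (1) is $3+O(\epsilon)$. Ratios of $\Gamma$-norms therefore tend to ratios of Euclidean norms as $\epsilon\to0$.

**Lemma 2.** Let $W(\tau)$ be admissible and piecewise constant, and let $W\dot y=-\nabla g(y)$ on $[0,T]$. For every $\eta>0$ and all small $\epsilon$, some delay schedule takes Algorithm 1 from $(y(0),y(0))$ to within $\eta$ of $(y(T),y(T))$.

*Proof:* Since $(1+b)/(1-b)\le1+\theta/3$, we may rescale time so that the entries of $W$ lie in $[1,1+\theta/3]$.

The standard chattering argument reduces to entries in $\{1,1+\theta/3\}$. Switch each entry of $W^{-1}$ between its two extreme values, with period $h$ and the correct mean. The resulting $W_h$ satisfies $\int_0^\tau(W_h^{-1}-W^{-1})\nabla g(y)\to0$ uniformly as $h\to0$. By Gronwall's inequality, the corresponding solutions converge uniformly to $y$.

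So let $W=I+\frac\theta3\operatorname{diag}(\delta)$, and use at timestep $t$ the value of $\delta$ at $\tau=\epsilon\theta t/3$. Write $\Delta u(t)=u(t+1)-u(t)$, and similarly for $v$. Adding the two update laws gives
$$\frac{\Delta u_i(t)}{\gamma_{u_i}}+\frac{\Delta v_i(t)}{\gamma_{v_i}}+\delta_i(t)\Delta u_i(t-1)=-\epsilon\,\partial_ig(u(t)).$$
The initial value of $f$ is $O(\epsilon)$. By Lemma 1(a), all steps and all differences $u(t)-v(t)$ are $O(\sqrt\epsilon)$, uniformly in $t$. Summing over a stretch on which $\delta$ is constant therefore gives
$$\Big(\frac3\theta+\delta_i+O(\epsilon)\Big)\big(u_i(t)-u_i(t_0)\big)=-\epsilon\sum_{r=t_0}^{t-1}\partial_ig(u(r))+O(\sqrt\epsilon).$$
This is the summed Euler scheme for the differential equation, with vanishing error. Gronwall's inequality on each of the finitely many stretches completes the proof. ∎

Below, a $W$-projection is a nearest point in the norm $(y^TWy)^{1/2}$.

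**Lemma 3.** Let $H_1,\dots,H_q\subseteq\mathbb R^m$ be closed convex sets containing $0$, let $W_1,\dots,W_q$ be admissible, and let $y_0\ne0$. Suppose that $y_k$ is the $W_k$-projection of $y_{k-1}$ onto $H_k$, and that $y_k\in H_j$ whenever $j\le k$. Then strongly convex instances of (2) attain every overshoot below $\|y_q\|/\|y_0\|$. They can be taken quadratic if each $H_k$ is a subspace.

*Proof:* Let $g_k$ be half the squared $W_k$-distance to $H_k$. We show by induction that, for every $\eta>0$, there are $\epsilon_1,\dots,\epsilon_k>0$ and a schedule $W(\tau)$ for which the flow of $g=\sum_{j\le k}\epsilon_jg_j$ takes $y_0$ to within $\eta$ of $y_k$.

Apply the claim for $k-1$ with accuracy $\eta/8$. Choose $\epsilon_k$ so small that, after adding $\epsilon_kg_k$, the endpoint is still within $\eta/4$ of $y_{k-1}$. From then on, hold $W=W_k$.

The earlier terms and their gradients vanish on the segment $[y_{k-1},y_k]$. The solution starting exactly at $y_{k-1}$ is therefore $y_k+e^{-\epsilon_k\tau}(y_{k-1}-y_k)$, which tends to $y_k$. The flow is nonexpansive in the $W_k$-norm, so our solution stays within $\eta/2$ of this one. This proves the claim.

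Finally, add a sufficiently small multiple of $\|y\|^2$ to $g$ and apply Lemma 2. The unique minimizer of $f$ is then $0$. ∎

If the last term is omitted, $(y_q,y_q)$ is also a minimizer. Turning off the delays then keeps the iterates near it forever, so the displacement can be made permanent.

### B. The Lower Bound in Theorem 1

We may assume $n\ge4$. Let $m$ be a power of two with $n/4<m\le n/2$. In this subsection, $\mathbb E$ denotes the average over coordinates, products of vectors are entrywise, and $\langle y,y'\rangle=\mathbb E[yy']$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be an orthonormal Hadamard basis, and set $H_k=\operatorname{span}(h_{k+1},\dots,h_m)$.

We choose the weights backward, together with vectors $\lambda_k\in H_k$ satisfying
$$\mathbb E\lambda_k^4\le3\|\lambda_k\|^4.\tag{3}$$
Start with $\lambda_{m-1}=h_m$. As in the usual proof of Khintchine's inequality, (3) and Hölder's inequality give $\mathbb E|\lambda_k|\ge\|\lambda_k\|/\sqrt3$.

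Given $\lambda_k$, let $W_k=I+b\Sigma$ with $\Sigma=\pm\operatorname{diag}(\operatorname{sign}(\lambda_kh_k))$. Let $P_k$ be the $W_k$-projection onto $H_k$. The vector $w=P_kh_k$ satisfies $w=b\,\Pi_{H_k}\Sigma(h_k-w)$, so $\|w\|\le b/(1-b)\le1/6$. Hence $c_k=\langle\lambda_k,w\rangle$ obeys
$$\pm c_k\ge b\,\mathbb E|\lambda_k|-\frac b6\|\lambda_k\|\ge\frac\theta{18}\|\lambda_k\|.$$
Choose the sign so that $c_k\mathbb E[\lambda_k^3h_k]\le0$, and put $\lambda_{k-1}=\lambda_k+c_kh_k$. Then (3) persists, because
$$\mathbb E\lambda_{k-1}^4\le\mathbb E\lambda_k^4+6c_k^2\|\lambda_k\|^2+c_k^4\le3(\|\lambda_k\|^2+c_k^2)^2.$$

By construction, $\langle\lambda_k,P_ky\rangle=\langle\lambda_{k-1},y\rangle$ for $y\in H_{k-1}$. Taking $y_0=\lambda_0$ and $y_k=P_ky_{k-1}$ gives $\langle h_m,y_{m-1}\rangle=\|\lambda_0\|^2$. Therefore
$$\frac{\|y_{m-1}\|}{\|y_0\|}\ge\|\lambda_0\|\ge\Big(1+\frac{\theta^2}{324}\Big)^{(m-1)/2}\ge e^{\theta^2(n-4)/2600},$$
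and Lemma 3 gives the lower bound. ∎

Unbounded overshoot also occurs on sparse networks. Let $m=2^q$, and let $H_k$ consist of the vectors that are constant on dyadic blocks of length $2^k$. Let $W_k$ equal $1+b$ on the left half of each block and $1-b$ on the right half. In the proof of Lemma 3, use $g_k=\frac12\sum(y_i-y_{i+1})^2$, summed over neighboring coordinates within these blocks. The flow in phase $k$ still tends to the $W_k$-projection onto $H_k$, which is all that proof needs.

The final vector is constant with value $\mathbb E[\lambda y_0]$, where $\lambda=W_1\cdots W_q\mathbf 1$ is a Riesz product. Taking $y_0=\lambda$ gives the ratio $(1+b^2)^{q/2}$. This is a positive power of $N$, and the network is a tree of degree three. The example is a discrete relative of the singular parabolic measures in [14].

### C. The Lower Bound in Theorem 2

We use two published facts. The first is the Fejér–Jackson–Gronwall inequality [15]: for every $p$, the sum $\sum_{j=1}^p\sin(j\tau)/j$ is nonnegative on $[0,\pi]$ and has absolute value below $2$ everywhere.

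The second is [16, Lemmas 3.1 and 3.2] with $\delta=0.1$. For an absolute constant $C$ and every $r$, there are $m\le Cr$ vectors $\zeta_i\in\mathbb R^r$ such that
$$0.9\|y\|^2\le\frac1m\sum_i\langle\zeta_i,y\rangle^2\le1.1\|y\|^2,\qquad\frac1m\sum_i|\zeta_i^TZ\zeta_i|\ge0.84\|Z\|$$
for all $y$ and all symmetric $Z$ of rank at most two. The matrix $Z=(yy'^T+y'y^T)/2$ has operator norm at least $\|y\|\|y'\|/2$. Hence the $r$-dimensional subspace $S=\{(\langle\zeta_i,y\rangle)_i:y\in\mathbb R^r\}$ of $\mathbb R^m$ satisfies
$$\sum_i|a_ia_i'|\ge\tfrac13\|a\|\|a'\|\quad\text{for all }a,a'\in S.\tag{4}$$

*Step 1: An outward spiral.* Let $R_k=3^{(5/4)^k}$ and $\sigma=1/R_{p-1}$. In $\mathbb R\times\mathbb C^p\times\mathbb C^p\cong\mathbb R^{4p+1}$, with $1\le j\le p$ and $0\le k<p$, define
$$y(t)=e^{\sigma t}\Big(\sum_kR_k^{1/2},\ \big(e^{\mathrm ijt}/j\big)_j,\ \big(R_ke^{\mathrm i\pi t/R_{k+1}}\big)_k\Big),$$
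$$\nu(t)=e^{\sigma t}\Big(1,\ \big(\mathrm ie^{\mathrm ijt}\big)_j,\ \big(-R_k^{-1/2}e^{\mathrm i\pi t/R_{k+1}}\big)_k\Big).$$
Then $\langle\nu(t),y(t+\tau)\rangle=e^{\sigma(2t+\tau)}\phi(\tau)$, where
$$\phi(\tau)=\sum_{j=1}^p\frac{\sin j\tau}j+\sum_{k=0}^{p-1}R_k^{1/2}\Big(1-\cos\frac{\pi\tau}{R_{k+1}}\Big).$$
On $[0,R_0]=[0,3]$, both sums are nonnegative. On $[R_k,R_{k+1}]$, the inequality $1-\cos\pi x\ge2x^2$ for $x\in[0,1]$ shows that the $k$th term of the second sum is at least $2R_k^{1/2}(R_k/R_{k+1})^2=2$. Therefore
$$\phi(0)=0,\qquad\phi\ge0\ \text{ on }[0,R_p].\tag{5}$$

The $R_k$ grow at least geometrically. Hence, for an absolute constant $C_1$,
$$e^{-\sigma t}\|\dot y(t)-\nu(t)\|\le\sigma\|y(0)\|+1+\sum_k\big(\pi R_k^{-1/4}+R_k^{-1/2}\big)\le C_1.$$
Also $e^{-\sigma t}\|\nu(t)\|\ge\sqrt p$. If $p$ exceeds a large absolute multiple of $\theta^{-2}$, it follows that $\|\dot y-\nu\|\le\frac b4\|\dot y\|$.

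*Step 2: Conversion to projections.* Identify $\mathbb R^{4p+1}$ isometrically with a subspace $S$ satisfying (4). Put $h=R_p/q$, $y_k=y(kh)$, $s_k=y_k-y_{k-1}$, and $\nu_k=h\nu(kh)$. For large $q$, we have $\|\nu_k-s_k\|\le\frac b3\|s_k\|$ for all $k\in[q]$.

The compact convex set $\{\Pi_S(W-I)s_k:W\text{ admissible}\}$ has support function $a\mapsto b\sum_i|a_i(s_k)_i|$ on $S$. By (4), it contains the ball of radius $\frac b3\|s_k\|$ in $S$. So some admissible $W_k$ satisfies $\Pi_SW_ks_k=\nu_k$.

Let $H_k=\{y\in\mathbb R^m:\langle W_ks_k,y\rangle\ge0\}$. By (5), $y_k$ lies on the boundary of $H_k$, and all later points lie in $H_k$. In particular, $\langle W_k(y_k-y_{k-1}),y-y_k\rangle\ge0$ on $H_k$, so $y_k$ is the $W_k$-projection of $y_{k-1}$. Lemma 3 applies with
$$\frac{\|y_q\|}{\|y_0\|}=e^{\sigma R_p}=\exp\big(3^{(5/4)^{p-1}/4}\big).$$
The construction uses $2m=O(p)$ agents. Taking $p$ to be a small fixed multiple of $n$, rounded down, proves the bound. ∎

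## V. Conclusions

Locally chosen stepsizes control the objective on networks of any size, but their control of the iterates deteriorates with the number of variables. The worst-case overshoot is exponential for quadratics and triply exponential for convex objectives. For quadratics, a reduction of order $\sqrt n$ in the stepsizes is exactly what prevents it. The corresponding reduction for general convex objectives, and the best constants in the exponents, remain open.

## Appendix I: Proof of the Upper Bound in Theorem 1

Take $x^*=0$ and $f(x)=\frac12x^TQx$. The eigenvalues $\lambda_i$ of $Q$ lie in $[0,2]$. Write $x(t+1)=(I-Q)x(t)+e(t)$, so that
$$\|e^{[i]}(t)\|\le\sum_jL^i_j\sum_{r=1}^{D^j_i}\|s^{[j]}(t-r)\|.$$
The matrix $(L^i_jD^j_i)$ has norm at most $2\theta$. Minkowski's inequality and Cauchy–Schwarz therefore give
$$\sum_{t\text{ in window }k}\|e(t)\|\le2\theta\sqrt\omega\,(d_{k-1}+d_k).\tag{6}$$

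Let $\hat x_i$ be the coordinates of $x$ in an orthonormal eigenbasis. For $h>0$, define $|x|_h^2=\sum_i\max\{2-h\lambda_i,1\}\hat x_i^2$. Then $\|x\|\le|x|_h\le\sqrt2\|x\|$, the map $I-Q$ is nonexpansive in $|\cdot|_h$, and
$$|x|_h^2+2hf(x)=\sum_i\max\{2,1+h\lambda_i\}\hat x_i^2.\tag{7}$$

We divide the run into consecutive stages, indexed by $h=\frac12,1,2,4,\dots$. In stage $h$, let $\mu$ be the least element of $\{\lambda_1,\dots,\lambda_n,2\}$ that is at least $1/(2h)$, and set
$$p=\frac{17\omega}{(1-\theta)\mu}\ge1.$$
If the stage starts at $z_k$, let $S_l=\sum_{j=k-1}^{l-1}d_j^2$. End the stage at $z_l$, where $l>k$ is the first index with $d_{l-1}^2\le S_l/p$. Such an index exists because $d_j\to0$ by Lemma 1(a).

For $k\le j\le l-2$ we have $d_j^2>S_{j+1}/p$, and so
$$d_j\le\sqrt p\,d_j^2/\sqrt{S_{j+1}}\le2\sqrt p\,\big(\sqrt{S_{j+1}}-\sqrt{S_j}\big).$$
It follows that $\sum_{j=k-1}^{l-1}d_j\le3\sqrt{pS_l}$. By (6), throughout the stage,
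$$|x(t)|_h\le|z_k|_h+17\theta\sqrt{\omega pS_l}=|z_k|_h+\kappa\sqrt Z,\tag{8}$$
where
$$Z=(1-\theta)hS_l,\qquad\kappa^2=\frac{17^3\theta^2\omega^2}{(1-\theta)^2h\mu}.$$

Define the potential $\Psi=|z_k|_h^2+2h(f(z_k)+d_{k-1}^2)$, and let $\Psi^+$ be its value at the start of the next stage. Lemma 1(a) gives
$$2hf(z_l)+2Z\le2h(f(z_k)+d_{k-1}^2),\tag{9}$$
so $2Z\le\Psi$.

Doubling $h$ changes only the terms of (7) with $\lambda_i\ge\mu$. It therefore raises (7) at $z_l$ by at most $h\|Qz_l\|^2/\mu$. By Lemma 1(b) and the stopping rule,
$$\frac{h\|Qz_l\|^2}\mu+4hd_{l-1}^2\le\frac{17h\omega d_{l-1}^2}\mu\le Z.$$
Combining this with (8) and (9) gives
$$\Psi^+\le\Psi+2\kappa\sqrt{\Psi Z}+\kappa^2Z-Z\le(1+2\kappa^2)\Psi.$$

Within the stage, (8) gives $\|x(t)\|^2\le2(1+2\kappa^2)\Psi$. Initially, $\Psi=2\|x(0)\|^2$. The overshoot is thus at most $2\exp(\sum\kappa^2)$, where the sum is over all stages. There are at most $n+1$ values of $\mu$. Each contributes at most $4$ to $\sum1/(h\mu)$, because $h$ doubles and $h\mu\ge\frac12$. This proves the bound. ∎

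## Appendix II: Proof of the Upper Bound in Theorem 2

Let $0<c\le1$, and let $Y\subseteq\mathbb R^n$ be nonempty, compact, and convex. Given points $y_0,\dots,y_{q-1}$, write $Y_m=\operatorname{conv}(Y\cup\{y_m,\dots,y_{q-1}\})$, with $Y_q=Y$. We call the points a *$c$-chain with target $Y$ and weights $\ell_m>0$* if $\|y_{m+1}-y_m\|\le\ell_m$ for $m<q-1$, and there are vectors $\nu_m$ with $\|\nu_m\|\le1$ such that
$$\langle\nu_m,y-y_m\rangle\ge c\ell_m\quad\text{for all }m<q\text{ and }y\in Y_{m+1}.\tag{10}$$

The proof uses two lemmas about chains.

**Lemma 4.** Every $c$-chain in $\mathbb R^n$ satisfies $\sum_m\ell_m\le\Lambda_n(c)\max_m\operatorname{dist}(y_m,Y)$, where $\Lambda_n(c)=(2/c)^{20^n}$.

*Proof:* For $n=1$, the interval $Y_{m+1}$ is shorter than $Y_m$ by at least $c\ell_m$, so the constant $2/c$ suffices. Let $n\ge2$ and argue by induction. Put
$$A_k=\Lambda_k(c/4),\qquad\eta_k=\frac1{224nA_k^2}\qquad(1\le k<n).$$

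For $t<t'$, let $\rho(t,t')=\max_{t\le m<t'}\operatorname{dist}(y_m,Y_{t'})$. This is nondecreasing in $t'$, and (10) gives $\ell_m\le\rho(t,t')/c$ for $t\le m<t'$.

Working from left to right, cut the indices into minimal intervals $[t,t')$ whose total weight exceeds $A_{n-1}\rho(t,t')$. By minimality, each has weight at most $2A_{n-1}\rho(t,t')$. The indices left over at the end have weight at most $A_{n-1}\rho(0,q)$.

Fix one of these intervals. Translate and scale so that $\rho(t,t')=1$ is attained at $y_{m_0}=0$. Let
$$\mathcal K=\{\nu:\langle\nu,y\rangle\ge0\text{ for all }y\in Y_{t'}\}.$$
The point $a_1$ of $Y_{t'}$ nearest to $0$ is a unit vector, and $\langle a_1,y\rangle\ge1$ on $Y_{t'}$.

*Claim: For every subspace $E$ of dimension $k$, with $1\le k<n$, some unit vector of $\mathcal K$ is farther than $\eta_k$ from $E$.*

Suppose this fails for $E$. Steps 1 and 2 derive a contradiction.

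*Step 1: $Y_{t'}$ contains a large ball of dimension $n-k$.* Let $w\in E^\perp$ have norm $1/(4\eta_k)=56nA_k^2$, and suppose $\delta=\operatorname{dist}(w,Y_{t'})>0$. There is a unit vector $\nu$ with $\langle\nu,y\rangle\ge\alpha:=\langle\nu,w\rangle+\delta$ on $Y_{t'}$. Taking $y=a_1$ shows that $\alpha\le1$.

With $\alpha_-=\max\{-\alpha,0\}$, both $a_1$ and $\nu+\alpha_-a_1$ lie in $\mathcal K$. Hence $|\langle\nu,w\rangle|\le(1+2\alpha_-)/4$, and so $\delta=\alpha-\langle\nu,w\rangle\le2$.

Apply this to $w=\pm56nA_k^2e_i$, for an orthonormal basis $e_1,\dots,e_{n-k}$ of $E^\perp$. We obtain points $w_i^\pm\in Y_{t'}$ within $2$ of these vectors. Then $Y_{t'}$ contains the parallelepiped $\frac1{n-k}\sum_i[w_i^-,w_i^+]$, whose center has norm at most $2$. Its matrix of half-edges has least singular value at least $56A_k^2-2$. So it contains a concentric ball of radius $R=54A_k^2$, parallel to a subspace $V$ of dimension $n-k$.

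*Step 2: Projection along the ball.* Each weight in $[t,t')$ is at most $1/c\le A_k$. So there is a subinterval $J\ni m_0$ with total weight in $(A_k,2A_k]$. For $m\in J$, let $\bar y_m$ be the point of $Y_{t'}$ nearest to $y_m$.

Move the origin to the center of the ball. All $y_m$ and $\bar y_m$ with $m\in J$ then have norm at most $r=3A_k$, and $R=6r^2$. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

Fix $m\in J$, and put $\nu'=\nu_m-\Pi\nu_m$ and $\beta=-\langle\nu_m,\Pi y_m\rangle-c\ell_m$. Applying (10) on the ball gives $\beta\ge(R-r)\|\nu'\|\ge R\|\nu'\|/2$. For any $y\in Y_{m+1}$, (10) then gives
$$-\langle\nu_m,\Pi y\rangle\le\beta+\langle\nu',y-y_m\rangle\le\beta e^{2\|y-y_m\|/R}.\tag{11}$$

We cancel the exponential factor by slowly shrinking the projected points. Set
$$\lambda_m=\exp\Big(-\frac2R\sum_{i\in J,\,i<m}\ell_i\Big),\qquad y_m'=\lambda_m\Pi y_m,\qquad Y'=e^{-6r/R}\,\Pi\operatorname{conv}\{\bar y_i:i\in J\}.$$
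Note that $\lambda_m\ge e^{-2r/R}\ge\frac12$. If $y'$ is a later point $y_i'$ or belongs to $Y'$, then (11) gives $-\langle\nu_m,y'\rangle\le\lambda_m\beta$. Hence
$$\langle\Pi\nu_m,y'-y_m'\rangle\ge\lambda_mc\ell_m\ge c\ell_m/2.$$
Moreover,
$$\|y_{m+1}'-y_m'\|\le(1+2r/R)\ell_m\le2\ell_m,\qquad\operatorname{dist}(y_m',Y')\le1+6r^2/R=2.$$
So the $y_m'$ form a $c/4$-chain in dimension $k$, with target $Y'$ and weights $2\ell_m$. By induction, the weight of $J$ is at most $A_k$. This contradiction proves the claim.

*Step 3: Decrease of mean width.* Return to the origin $y_{m_0}=0$. By the claim, we can choose unit vectors $a_2,\dots,a_n\in\mathcal K$ with $a_{k+1}$ farther than $\eta_k$ from $\operatorname{span}(a_1,\dots,a_k)$. Consider
$$\mathcal W(Z)=\int_{\|\nu\|\le1}\max_{y\in Z}\langle-\nu,y\rangle\,d\nu,$$
which is monotone, translation invariant, and homogeneous in $Z$.

For $\nu=\sum_i\tau_ia_i$ with $\tau\in[0,1/n]^n$, the integrand is at least $0$ for $Y_t$ and at most $-\tau_1$ for $Y_{t'}$. Undoing the scaling, we obtain
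$$\mathcal W(Y_t)-\mathcal W(Y_{t'})\ge\tfrac12n^{-n-1}\rho(t,t')\prod_{k<n}\eta_k.$$
These decreases sum to at most $\mathcal W(Y_0)-\mathcal W(Y)\le2^n\rho(0,q)$. Adding the weights of all intervals and of the leftover indices gives
$$\sum_m\ell_m\le(448n^2)^n\,\rho(0,q)\prod_{k<n}A_k^3.$$
Finally, $A_k\le(2/c)^{3\cdot20^k}$, and $n\log_2(448n^2)+9\sum_{k<n}20^k\le20^n$ for $n\ge2$. ∎

**Lemma 5.** If a $c$-chain has target $\{0\}$ and $r_0\ge\|y_0\|$, then $r_0+\sum_m\ell_m\le r_0\exp\Lambda_n(c/2)$.

*Proof:* Let $r_m=r_0+\sum_{i<m}\ell_i$. The points $y_m'=y_m/r_m$ lie in the unit ball, and $\|y_{m+1}'-y_m'\|\le2\ell_m/r_m$.

By (10), $\beta=-\langle\nu_m,y_m\rangle-c\ell_m$ is nonnegative, and $-\langle\nu_m,y_i'\rangle\le\beta/r_i\le\beta/r_m$ for $i>m$. So the $y_m'$ form a $c/2$-chain with target $\{0\}$ and weights $2\ell_m/r_m$. Lemma 4 gives $\log(r_q/r_0)\le\sum_m\ell_m/r_m\le\Lambda_n(c/2)$. ∎

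*Proof of the upper bound:* Take $x^*=0$ and $\|x(0)\|=1$. We extract a chain from the run.

Let $P=\lceil8/(1-\theta)\rceil$. Call $k\ge1$ *quiet* if
$$d_{k-1}\le\frac2P\sum_{j=k}^{k+P-1}d_j.$$
If no index in $[k,l)$ is quiet, summing the reverse inequalities gives $\sum_{j=k-1}^{l-2}d_j\ge2\sum_{j=k+P-1}^{l-1}d_j$. Therefore
$$\sum_{j=k+P-1}^{l-1}d_j\le\sum_{j=k-1}^{k+P-2}d_j.\tag{12}$$
This extends to $l=\infty$ by taking limits.

Let $k_0$ be the first quiet index, and let $k_{m+1}$ be the first quiet index that is at least $k_m+P$. If there is no such index, use $\infty$ and stop.

The point $x^*$ is fixed by the update, and projections are nonexpansive. Hence the vector with entries $\max_{r\le t}\|x^{[i]}(r)\|$ grows in norm by a factor of at most $3$ per timestep, and $\|x(t)\|\le3^t$. Together with (12) for $k=1$, this bounds the length of the run before window $k_0$ by a constant $C_2(\theta,B)$.

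Now let $\Delta_m^2=\sum_{k_m\le j<k_{m+1}}d_j^2$, which is finite by Lemma 1(a). By (12) with $k=k_m+P$, the sum of these $d_j$ is at most twice the sum of their first $2P$ terms. The length of the run in these windows is thus at most
$$\ell_m=2\sqrt{2P\omega}\,\Delta_m.$$

Since $k_m$ is quiet, $d_{k_m-1}^2\le4\Delta_m^2/P\le\frac{1-\theta}2\Delta_m^2$. Let $y$ be $x^*$ or any $z_{k_i}$ with $i>m$. Convexity and Lemma 1 give
$$\langle-\xi_{k_m},y-z_{k_m}\rangle\ge f(z_{k_m})-f(y)\ge\frac{1-\theta}2\Delta_m^2,\qquad\|\xi_{k_m}\|\le3\sqrt\omega\,\Delta_m.$$

Discard the indices with $\Delta_m=0$, during which the iterates do not move. Every finite initial part of the remaining sequence $(z_{k_m})$ is then a $c$-chain with target $\{0\}$, weights $\ell_m$, and
$$c=\frac{1-\theta}{12\omega\sqrt{2P}}.$$
Lemma 5 with $r_0=1+C_2$ bounds one plus the total length of the run, and hence every $\|x(t)\|$, by
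$$(1+C_2)\exp\big((4/c)^{20^n}\big).$$
This is at most $\exp(A^{20^n})$ for a suitable $A(\theta,B)$. ∎
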